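# The Minimax Regret of Unknown Games with Correlated Payoffs at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player in a repeated game whose reward function is unknown and lies in a reproducing kernel Hilbert space. After each round she sees her noisy reward and the actions of her opponents. Sessa, Bogunovic, Kamgarpour and Krause introduced this model and obtained regret $\tilde O(\sqrt{T\log K}+\gamma_T\sqrt T)$, where $K$ is the number of actions and $\gamma_T$ is the maximum information gain. We determine how far this can be improved. For $K\ge T$, we prove lower and upper bounds on the worst-case regret that match, up to logarithmic factors, jointly in $T$, $\log K$, $\gamma_T$, the norm bound and the noise level $\sigma$. The optimal rate contains two new regimes, $\sigma\gamma_T^{5/4}T^{1/4}$ and $\gamma_T(\sigma^2T)^{1/3}$. They arise because an opponent who watches the player's payoffs can hide a profitable action in her estimation error. As a result, the regret can exceed the sum of the usual full information and single-player costs by a factor of order $T^{1/5}$, and making the measurements polynomially more accurate may bring no benefit.

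## 1 Introduction

A player in an unknown repeated game has two tasks: she must hedge against her opponents, and she must learn her own reward function. Sessa et al. [1] showed that the two can be separated when the opponents' actions are observed. Their algorithm GP-MW runs multiplicative weights on Gaussian process upper confidence bounds. Its regret is the full information regret plus a cost of learning.

One would expect the cost of learning to fall in proportion to the noise, apart from an initial exploration cost. This is the reason to prefer a model of the game to a generic adversarial bandit algorithm when measurements are accurate. In the traffic routing experiment of [1], for example, the noise is 0.1% of the reward range. The natural target is the full information regret plus the worst-case regret of a single player at the same noise level.

We show that this target cannot be reached, and we identify the rate that can. Table 1 shows the simplest case.

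| | Regret | At $\gamma_T=T^{3/5}$, $\sigma=T^{-1/5}$ |
|---|---|---|
| GP-MW [1], with $\sigma$ made explicit | $\sqrt T+\gamma_T+\sigma\gamma_T\sqrt T$ | $T^{9/10}$ |
| Standard lower bounds | $\sqrt T+\gamma_T+\sigma\sqrt{T\gamma_T}$ | $T^{3/5}$ |
| **Minimax rate [this paper]** | $\sqrt T+\gamma_T+\sigma\sqrt{T\gamma_T}+\min\{\sqrt{T\gamma_T},\ \sigma\gamma_T^{5/4}T^{1/4}\}$ | $T^{4/5}$ |

*Table 1: Worst-case regret for $K=T$ actions and unit norm bound, up to logarithmic factors.*

**Related Work.** Li et al. [2] obtain regret $\tilde O(\sqrt{T\gamma_T})$ in a Bayesian version of the model. Iwazaki [3] and Zhang et al. [4] obtain $\tilde O(\sqrt{T\gamma_T\log K})$ for adversarial kernel bandits. Their bounds do not improve as the noise vanishes. They also assume that each action has fixed features, whereas in a game the features depend on the opponents' move. Standard lower bounds come from prediction with expert advice [5] or from freezing the opponents. The latter include the linear bandit bounds in [6, Chapter 24] and the bound $\tilde\Omega(\sigma\sqrt{T\gamma_T})$ of Ma and Scarlett [7].

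The closest work is Jin [8]. For $D$-dimensional linear contextual bandits with adaptive menus, unit noise, $T\ge D^2$ and polynomially many actions $K\ge D$, he proves the rate $\tilde\Theta(D^{3/4}\sqrt T)$. The idea of planting an action along the whitened estimation error is from his lower bound. His benchmark is the best action of each round, and his planted actions are concealed by noise. That bound does not carry over to a fixed benchmark action: for those parameters, Theorem 2 gives $\tilde O(\sqrt{TD})$. Our planted action can stand far above the noise, and it is concealed by exact orthogonality. We also hide the time at which it appears, as in lower bounds for apple tasting [9] and for contextual bandits with loss predictors [10].

Our algorithm draws on several known devices:

- importance weighting of the residuals of a predictor [10];
- regularized kernel estimators [3, 4] and leverage bonuses [11];
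- charging regret to online regression error [12];
- passive-aggressive updates [13].

**Contributions.** We prove a lower bound that is polynomially larger than the standard ones, already for linear kernels (Theorem 1). We then give an algorithm that attains the same rate for every kernel (Theorem 2). The factors separating the two bounds do not depend on $K$, so the result also covers exponentially large action sets.

## 2 Problem Formulation

We follow [1] and fix one player. She has actions $[K]=\{1,\dots,K\}$, where $K\ge2$. The joint action of her opponents is denoted by $b\in\mathcal B$. Her reward function $r:[K]\times\mathcal B\to[0,1]$ is fixed and unknown. Her regret after $T\ge16$ rounds is
$$R(T)=\max_{a\in[K]}\sum_{t=1}^T r(a,b_t)-\sum_{t=1}^T r(a_t,b_t).$$
We write $L=\log K$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

**Feedback model.** In round $t$ the actions $a_t$ and $b_t$ are chosen simultaneously. The player then sees $b_t$ and $\tilde r_t=r(a_t,b_t)+\epsilon_t$. The noise $\epsilon_t$ is $\sigma$-sub-Gaussian, with $0<\sigma\le1$, and is independent of everything that precedes it. The opponents may know $r$ and may use all past actions and realized payoffs. The guarantee of [1] covers such opponents. In a zero-sum game, for instance, the opponent's realized payoff reveals the player's.

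**Regularity assumption on rewards.** There is a known kernel $k$ on $[K]\times\mathcal B$ with $k(x,x)\le1$, and $\|r\|_k\le B$ for a known $B\ge1$. As in [7], the maximum information gain is
$$\gamma_T=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+B^2\sigma^{-2}[k(x_s,x_t)]_{s,t\le T}\big).$$
This equals the quantity in [1] when $B=1$, and is within a constant factor of it when $B$ is constant.

A *linear game of dimension $D$* is one in which each $b\in\mathcal B$ is a list $(b_a)_{a\in[K]}$ of vectors in the unit ball of $\mathbb R^D$, and
$$k\big((a,b),(a',b')\big)=\tfrac12\big(1+\langle b_a,b'_{a'}\rangle\big).$$
In such a game,
$$r_\vartheta(a,b)=\tfrac12+\langle b_a,\vartheta\rangle\quad\text{satisfies}\quad\|r_\vartheta\|_k^2\le\tfrac12+2\|\vartheta\|^2.\tag{1}$$

Our results are expressed through the rate
$$\Psi(\gamma)=\min\Big\{T,\ \sqrt{TL}+\gamma+\sigma\sqrt{T\gamma\min\{L,\gamma\}}+\Phi(\gamma)\Big\},$$
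whose new term is
$$\Phi(\gamma)=\min\Big\{\sqrt{T\gamma\min\{L,B^2\}},\ \ \gamma(\sigma^2T)^{1/3},\ \ \sigma\gamma^{5/4}T^{1/4}\Big\}.$$

## 3 The Lower Bound

We now state the main result. All proofs are in the supplementary material.

**Theorem 1.** *Let $4\le D\le T\le K$, $B\ge1$ and $0<\sigma\le1$, and let the noise be $\mathcal N(0,\sigma^2)$. There is a linear game of dimension $D$ with the following property. For every algorithm, there are an opponent and a reward function $r$, with values in $[0,1]$ and $\|r\|_k\le B$, such that*
$$\mathbb E R(T)\ge\frac{c\,\Psi(D)}{\sqrt{\log T}}.$$

To see where $\Phi$ comes from, take $B=1$ and a Gaussian prior on the parameter. The opponent divides time into about $\sqrt{T/D}$ phases of length $h\approx\sqrt{TD}$. In each phase he offers about $D$ risky actions in random orthogonal directions. Each is worse than a safe action by about $\Delta$, with one exception. In one random phase, one direction is aligned with the player's current estimation error, and that action is better by about $\Delta$.

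The whitened estimation error is isotropic given the player's observations. The exceptional direction therefore looks like the others, and playing the others does not reveal it. She must either test about $h$ bad actions or miss the good one for $h$ rounds. After $h$ tests, her estimation error can still have norm $\Delta\approx\min\{1,\sigma D/\sqrt h\}$. Her regret is thus of order
$$h\Delta\approx\min\{\sqrt{TD},\ \sigma D^{5/4}T^{1/4}\}.$$

When $B$ and $K$ are larger, the opponent can repeat the attack. Each repetition exposes one block of coordinates, but is hidden among risky actions from many blocks. Optimizing the number of repetitions gives the term $D(\sigma^2T)^{1/3}$.

## 4 The CR-MW Algorithm

We match Theorem 1 with *clipped-residual multiplicative weights* (CR-MW). For actions about which little is known, it uses upper confidence bounds, as GP-MW does. For the remaining *trusted* actions, it corrects a prediction by an importance-weighted residual. The residual is first clipped at the noise level.

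Let $\phi(x)=Bk(x,\cdot)$ and $\theta=r/B$. Then $r(x)=\langle\theta,\phi(x)\rangle$, $\|\theta\|\le1$ and $\|\phi(x)\|\le B$. Fix a known $\gamma\ge\max\{1,\gamma_T\}$ and set
$$\phi_{t,a}=\phi(a,b_t),\qquad \phi_t=\phi_{t,a_t},\qquad V_t=\sigma^2I+\sum_{u\le t}\phi_u\phi_u^\top,\qquad q_t(a)=\|\phi_{t,a}\|^2_{V_{t-1}^{-1}}.$$
Define $\mu_t(a)=\langle\phi_{t,a},V_{t-1}^{-1}\sum_{u<t}\tilde r_u\phi_u\rangle$ and $\beta=1+\sqrt{2(\gamma+\log T)}$. Let $\mathrm{UCB}_t(a)$ be $\mu_t(a)+\beta\sigma\sqrt{q_t(a)}$ truncated to $[0,1]$. Write $\mathrm{clip}_\tau$ for truncation to $[-\tau,\tau]$.

**Algorithm 1 (CR-MW).** The parameters are $\tau,\kappa,\eta$. Start with the uniform distribution $w_1$. In each round $t$:

1. Draw $a_t\sim w_t$ and observe $b_t$ and $\tilde r_t$.
2. Using only $b_t$ and earlier rounds, form a trusted set $C_t\subseteq[K]$ and a predictor $\theta_t$ in
$$\Theta_t=\{\theta':\|\theta'\|\le1,\ \ 0\le\langle\theta',\phi_{t,a}\rangle\le1\text{ for all }a\}.$$
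3. Split the residual $\zeta_t=\tilde r_t-\langle\theta_t,\phi_t\rangle$ into a clipped part and an *overflow*:
$$\xi_t=\mathbf 1\{a_t\in C_t\}\,\mathrm{clip}_\tau(\zeta_t),\qquad s_t=\mathbf 1\{a_t\in C_t\}\,\zeta_t-\xi_t.$$
4. Compute
$$M_t=\frac{\sigma^2}{T}I+\sum_{a\in C_t}w_t(a)\phi_{t,a}\phi_{t,a}^\top,\qquad Q_t(a,a')=\langle\phi_{t,a},M_t^{-1}\phi_{t,a'}\rangle,\qquad \ell_t(a)=Q_t(a,a).$$
5. Set $w_{t+1}(a)\propto w_t(a)e^{\eta\hat r_t(a)}$, where
$$\hat r_t(a)=\begin{cases}\mathrm{UCB}_t(a)&\text{if }a\notin C_t,\\ 1&\text{if }a\in C_t\text{ and }\kappa\ell_t(a)>1,\\ \langle\theta_t,\phi_{t,a}\rangle+\mathrm{clip}_{1/\eta}\big(Q_t(a,a_t)\xi_t\big)+\kappa\ell_t(a)&\text{otherwise.}\end{cases}$$

We use four configurations. In the last two, $\tau=3\sigma\sqrt{\log T}$ and $\tilde\theta_1=0$.

- **(I)** $C_t=\emptyset$ and $\theta_t=0$. This is GP-MW.
- **(II)** $C_t=[K]$, $\theta_t=0$ and $\tau=\infty$.
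- **(III)** $C_t=[K]$. The predictor $\theta_t$ is the projection of $\tilde\theta_t$ onto $\Theta_t$, and $\tilde\theta_{t+1}=\theta_t+s_t\phi_t/B^2$.
- **(IV)** $C_t=\{a:q_t(a)\le\rho\}$, for some $\rho\in[1/T,1/4]$. The predictor $\theta_t$ is the projection of $\tilde\theta_t$ onto $\Theta_t$ in the $V_{t-1}$-norm, and
$$\tilde\theta_{t+1}=\theta_t+(\zeta_t+s_t/\rho)V_t^{-1}\phi_t.$$

**Theorem 2.** *For every kernel, CR-MW has a configuration and parameters, depending only on $(T,K,B,\sigma,\gamma)$, such that for every reward function and all opponents as in Section 2,*
$$\mathbb E R(T)\le C\sqrt{\log T}\;\Psi(\gamma).$$

The proof treats the two parts of the residual differently. The clipped part contributes variance. Its cost depends on $L$, but it is small because $\tau$ is of the order of the noise. The overflow contributes bias, whose cost does not depend on $L$.

Configuration (IV) gives the two new exponents. It is recursive least squares with the response to overflow amplified by $1/\rho$. This keeps the expected sum of squared overflows at $O(\rho\sigma^2\gamma)$. Decreasing $\rho$ reduces the bias but leaves more actions untrusted, and $\Phi$ reflects the balance between these costs.

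### The case of linear games

**Corollary 1.** *For $4\le D\le T\le K$, the largest minimax expected regret among linear games of dimension $D$ is $\Psi(D)$, up to powers of $\log(TB/\sigma)$. In particular, in this range no bound stated in terms of $(T,K,B,\sigma,\gamma_T)$ can improve on Theorem 2 by more than such factors.*

## 5 Examples

We now evaluate Corollary 1 in several settings. We take $B$ and $1/\sigma$ at most polynomial in $T$ and ignore powers of $\log T$.

**Accurate measurements may not help.** Let $K=T$. The middle term of $\Phi(D)$ is a weighted geometric mean of $\sqrt{TD}$ and $\sigma D^{5/4}T^{1/4}$, so the rate reduces to that in Table 1. If $D\ge T^{1/3}$, the regret stays at $\sqrt{TD}$ for all $\sigma\in[T^{1/4}D^{-3/4},1]$. For $D=T^{3/5}$, it is $T^{4/5}$ until $\sigma$ falls to $T^{-1/5}$. It then decreases as $\sigma T$ until it reaches $T^{3/5}$.

**Matching full information.** Again let $K=T$. The full information rate $\sqrt T$ is attainable in all linear games of dimension $D$ if and only if
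$$D\lesssim\sqrt T\qquad\text{and}\qquad\sigma\lesssim\min\{D^{-1/2},\ T^{1/4}D^{-5/4}\}.$$
At $D=\sqrt T$ this requires $\sigma\lesssim T^{-3/8}$. The standard lower bounds require only $\sigma\lesssim T^{-1/4}$.

**Many actions.** For $D=T^{3/5}$, $\sigma=T^{-1/10}$ and $L=B^2=T^{1/5}$, the regret is $D(\sigma^2T)^{1/3}=T^{13/15}$. The standard lower bounds give $T^{4/5}$, and the bound for GP-MW is linear in $T$. When $L\ge D$, on the other hand, GP-MW is minimax optimal at every noise level.

## 6 Conclusions

We have determined the worst-case regret in the model of Sessa et al. for $K\ge T$, up to logarithmic factors. Their bound can be improved polynomially, but not to the sum of the full information and single-player costs. The additional cost appears when the noise is small and the information gain exceeds $T^{1/3}$. The lower bound is a worst case over kernels, so particular kernels may admit better rates. It also relies on an opponent who knows the reward function and sees the realized payoffs, and we make no claim about weaker opponents.

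## References

[1] P. G. Sessa, I. Bogunovic, M. Kamgarpour and A. Krause. No-regret learning in unknown games with correlated payoffs. *NeurIPS*, 2019.

[2] Y. Li, L. Liu, W. Pu, H. Liang and Z.-Q. Luo. Optimistic Thompson sampling for no-regret learning in unknown games. arXiv:2402.09456, 2024.

[3] S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

[4] Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[7] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[8] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

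[9] D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.

[10] C.-Y. Wei, H. Luo and A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? *COLT*, 2020.

[11] J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

[12] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[13] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.

[14] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

---

# Supplementary Material

## A Proof of Theorem 1

Throughout this section the assumptions of Theorem 1 hold. We say that a game *forces* regret $x$ if, for every algorithm, some admissible reward function and opponent give $\mathbb ER(T)\ge x$. In each construction, actions that are not mentioned receive the vector $b_a=0$.

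The main step is the following lemma.

**Lemma 1.** *Let $C_0=20480$, and let $n$ be an integer with*
$$1\le n\le\bar n:=\min\Big\{B^2,\ \frac L{\log T},\ \frac TD,\ \frac D{C_0\log T}\Big\}.$$
*Some linear game of dimension $D$ forces regret*
$$c\min\big\{\sqrt{TDn},\ \sigma D^{5/4}(T/n)^{1/4}\big\}-1.$$

*Proof.* **The game.** Set
$$d=\Big\lfloor\frac D{20n}\Big\rfloor,\qquad p=6d,\qquad m=\Big\lfloor\sqrt{\frac T{n^2d}}\Big\rfloor,\qquad h=mnd,$$
$$\nu^2=\min\Big\{\frac1{64p},\ \frac{\sigma^2p}h\Big\},\qquad\Delta=\frac{\nu\sqrt d}8.$$
The conditions on $n$ give
$$d\ge\max\Big\{512\log T,\ \frac D{40n}\Big\},\qquad m\ge1,\qquad nmh\le T,\qquad \tfrac12\sqrt{Td}\le h\le\sqrt{Td}\le T.$$

Since $3np+1\le D$, we can reserve one coordinate vector $e_0$ and $3n$ disjoint *blocks* of $p$ other coordinates. Let $\mathcal B$ consist of all lists of vectors in the unit ball in which each vector is supported on $e_0$ and a single block.

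Let $\vartheta=\Delta e_0+\sum_{g=1}^{3n}\vartheta^g$, where the $\vartheta^g\sim\mathcal N(0,\nu^2I_p)$ are independent and $\vartheta^g$ is supported on block $g$. Call $\vartheta$ *valid* if $\|\vartheta^g\|\le1/4$ for all $g$. Since $\Delta\le1/4$, a valid $\vartheta$ has $r_\vartheta\in[0,1]$ on all of $[K]\times\mathcal B$. It also has $\|\vartheta\|^2\le n/4$, so (1) gives $\|r_\vartheta\|_k^2\le n\le B^2$. We define the interaction for every $\vartheta$ and restrict to valid ones at the end.

Divide the first $nmh$ rounds into $n$ *epochs*, each consisting of $m$ *phases* of $h$ rounds. In any remaining rounds the opponent plays $b=0$. A *label* is a pair $(j,i)\in[m]\times[nd]$, naming a phase and a *slot*. There are $h$ labels. An action of the player specifies one label for each epoch. This requires $h^n\le T^n\le K$ actions.

In phase $j$ of an epoch, the opponent either *idles*, playing $b=0$, or chooses vectors $x_1,\dots,x_{nd}$ of norm at most one, each supported on one block. In the second case he plays, throughout the phase,
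$$b_a=\begin{cases}\frac12(x_i-e_0)&\text{if the label of }a\text{ for this epoch is }(j,i),\\0&\text{if that label names another phase.}\end{cases}$$
A play of the first kind is a *risky play* of slot $i$. Its mean reward is $\frac12+\frac12(\langle x_i,\vartheta\rangle-\Delta)$. All other plays have mean reward $\frac12$.

**The opponent.** For each block, he maintains
$$\Lambda=\nu^{-2}I_p+\frac1{4\sigma^2}\sum xx^\top,\qquad\hat\vartheta=\frac1{4\sigma^2}\Lambda^{-1}\sum(2\tilde r-1+\Delta)\,x,$$
where the sums run over the past risky plays in that block. At the start of each epoch he draws an independent uniform label $(J,I)$. Slot $I$ of phase $J$ is the *planted slot*, and all other slots are *decoys*.

A block is *fresh* if it has not yet carried a planted slot and has received at most $2h$ risky plays. At the start of a phase, the opponent idles if fewer than $n$ blocks are fresh. Otherwise he assigns the slots in order, $d$ per block, to the first $n$ fresh blocks.

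Consider one such block $g$. We have
$$\operatorname{tr}\Lambda\le\frac p{\nu^2}+\frac h{2\sigma^2}\le\frac{2p}{\nu^2},$$
so at least $p/2=3d$ eigenvalues of $\Lambda$ are at most $4/\nu^2$. Inside the span of the corresponding eigenvectors, choose by a fixed measurable rule a subspace $W$ of dimension $2d$ orthogonal to $\Lambda^{1/2}\hat\vartheta$. Let
$$z=\Lambda^{1/2}(\vartheta^g-\hat\vartheta).$$
The opponent draws an orthonormal frame $(u_i)$ in $W$, indexed by the $d$ slots of the block, as follows.

- If all these slots are decoys, the frame is uniformly random.
- If slot $I$ is planted in this block, the vectors $(u_i)_{i\ne I}$ form a uniformly random frame, and $u_I=Pz/\|Pz\|$. Here $P$ projects onto the orthogonal complement of $(u_i)_{i\ne I}$ in $W$, which has dimension $d+1$. On the null event $Pz=0$, take any unit vector in that complement.

He then sets $x_i=\frac\nu2\Lambda^{1/2}u_i$. By the choice of $W$,
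$$\|x_i\|\le1,\qquad\langle x_i,\vartheta\rangle=\tfrac\nu2\langle u_i,z\rangle.\tag{2}$$
We call $\langle u_i,z\rangle$ the *score* of slot $i$. For each fixed $\vartheta$, this strategy is allowed by Section 2.

**The posterior.** Let the *record* consist of the player's random seed and all labels, frames, actions and payoffs generated so far. We claim that, given the record, the vectors $\vartheta^g$ are independent, and each block that has not carried a planted slot has law $\mathcal N(\hat\vartheta,\Lambda^{-1})$.

This follows by adding items to the record one at a time.

- Labels, frames consisting of decoys, the player's actions and the payoffs of non-risky plays have conditional laws that do not depend on $\vartheta$.
- A frame containing a planted slot depends on $\vartheta$ only through its own block. It preserves independence and leaves the laws of the other blocks unchanged.
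- A risky play reveals $2\tilde r-1+\Delta=\langle x,\vartheta^g\rangle+2\epsilon$. This is a Gaussian linear measurement of one block, and it gives the stated update.

In particular, at the start of a phase, the vectors $z$ of the selected blocks are conditionally independent standard Gaussians.

**The planted slot is hidden.** Condition on the record at the start of a phase. In a block with only decoys, the frame is uniform, and the scores are independent standard Gaussians that are independent of the frame.

In the block containing the planted slot, condition also on $(u_i)_{i\ne I}$. The vector $Pz$ and the decoy scores are projections of $z$ onto orthogonal subspaces, so they are independent standard Gaussians. Thus $u_I$ is uniform on the unit sphere in the range of $P$, independently of the decoy scores. We obtain two facts.

(a) The joint law of all frames and all scores other than that of slot $I$ is the same as if slot $I$ were a decoy.

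(b) Every decoy score is $\mathcal N(0,1)$. The planted score is $\|Pz\|$, and its square is $\chi^2_{d+1}$.

Fix an epoch and condition on the record just before its label is drawn. Let $\mathbb P_0$ be the law of this epoch when every slot is made a decoy. Let $A_{j,i}$ be the event that slot $i$ of phase $j$ is among the first $\lfloor h/4\rfloor$ risky plays of the epoch.

Given $(J,I)=(j,i)$, the interaction before phase $j$ has the same law as under $\mathbb P_0$. If phase $j$ is idle, $A_{j,i}$ fails under both laws. Otherwise, until the player first plays slot $i$, her observations in that phase depend only on the earlier interaction, the frames, the other scores and the noise. Hence (a) gives
$$\mathbb P\big(A_{j,i}\mid (J,I)=(j,i)\big)=\mathbb P_0(A_{j,i}).$$
At most $h/4$ of the events $A_{j,i}$ can occur together, so
$$\mathbb P(A_{J,I})=\frac1h\sum_{j,i}\mathbb P_0(A_{j,i})\le\frac14.$$
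Call the epoch *missed* if $A_{J,I}$ fails. The number $N$ of missed epochs satisfies $\mathbb EN\ge3n/4$.

**The regret.** Let $G$ be the event that $\vartheta$ is valid, every decoy score is at most $\sqrt d/8$, and every planted score is at least $\sqrt d/2$. These are at most $3n+nh\le4T$ conditions. By (b) and the Chernoff bounds
$$\mathbb P(\chi_p^2\ge4p)\le(4e^{-3})^{p/2},\qquad \mathbb P\big(\mathcal N(0,1)\ge\sqrt d/8\big)\le e^{-d/128},\qquad \mathbb P(\chi^2_d\le d/4)\le(e^{3/4}/4)^{d/2},$$
each fails with probability at most $e^{-d/128}\le T^{-4}$. Therefore $\mathbb P(G^c)\le1/T$.

On $G$, (2) shows that decoys have reward at most $\frac12-\frac\Delta4$ and planted slots have reward at least $\frac12+\frac\Delta2$. The action made of the $n$ drawn labels is then optimal in every round. So every round contributes nonnegative regret, and each play of a decoy contributes at least $\Delta/4$. We claim that
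$$R(T)\ge Nh\Delta/32\quad\text{on }G.\tag{3}$$

If decoys are played more than $nh$ times, (3) is immediate. Otherwise there are at most $2nh$ risky plays, because planted slots are available in at most $nh$ rounds. Then at most $n$ blocks receive more than $2h$ risky plays, and at most $n$ carry a planted slot. At least $n$ blocks are therefore always fresh, and the opponent never idles during an epoch. In a missed epoch, either the planted slot is never played, which costs at least $h\Delta/2$, or decoys are played at least $\lfloor h/4\rfloor\ge h/8$ times, which costs at least $h\Delta/32$. This proves (3).

Since $R(T)\ge-T$ for valid $\vartheta$,
$$\mathbb E\big[R(T)\mathbf 1\{\vartheta\text{ valid}\}\big]\ge\frac{h\Delta}{32}\Big(\frac{3n}4-\frac nT\Big)-1\ge\frac{nh\Delta}{64}-1.$$
If the right side is positive, some fixed valid $\vartheta$ has at least this expected regret. If it is not, an opponent who always idles suffices. Finally,
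$$nh\Delta\ge c\min\{nh,\ \sigma nd\sqrt h\}\ge c\min\big\{\sqrt{TDn},\ \sigma D^{5/4}(T/n)^{1/4}\big\}.\qquad\square$$

The other terms of $\Psi$ follow from standard constructions [5, 6]. We include them to check that they fit our normalization.

**Lemma 2.** *The linear game in which $\mathcal B$ contains all lists of vectors in the unit ball forces each of the following regrets:*

1. $c\min\{T,\sqrt{TL}\}$;
2. $cD$;
3. $c\min\{T,\sigma\sqrt{TDn}\}$, *where* $n=\lfloor\min\{L/\log T,\ D/4\}\rfloor\ge1$.

*Proof.* We use $r_\vartheta$ with $\|\vartheta\|\le1/2$, which is admissible by (1).

1. Take $\vartheta=e_1/2$ and $m=\min\{T,\lfloor\log_2K\rfloor\}$ phases of length $\lfloor T/m\rfloor$, with $b=0$ in any remaining rounds. Use actions $a\in\{\pm1\}^m$. In round $t$ of phase $j$, let $b_a=a_j\varepsilon_te_1$, where the $\varepsilon_t$ are independent uniform signs. The player earns $1/2$ per round in expectation. By Khintchine's inequality, the expected regret is at least $\frac m2\sqrt{\lfloor T/m\rfloor/2}\ge\sqrt{mT}/4$.

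2. Keep $b_a=e_a$ for $a\le D$, and take $\vartheta=e_I/2$ with $I$ uniform in $[D]$. Until $I$ is played, the observations are the same as under $\vartheta=0$. With probability at least $1/2$, action $I$ is therefore not played in the first $\lfloor D/2\rfloor$ rounds, each of which then costs $1/2$.

3. Use $n$ groups of $d=\lfloor D/n\rfloor\ge4$ coordinates, and actions $a\in[d]^n$. There are $d^n\le K$ of these. Set
$$b_a=\frac1{\sqrt n}\sum_ge_{g,a_g},\qquad\vartheta=\delta\sqrt n\sum_ge_{g,I_g},\qquad\delta=\tfrac12\min\{1/n,\ \sigma\sqrt{d/T}\},$$
with independent uniform $I_g\in[d]$. Fix a group $g$ and the indices of the other groups. Let $N_i$ count the rounds in which the played action has $a_g=i$. Let $\mathbb P_i$ be the law when $I_g=i$, and $\mathbb P_0$ the law when group $g$ of $\vartheta$ is set to zero. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\delta^2\mathbb E_0N_i/(2\sigma^2)$. The inequalities of Pinsker and Jensen give
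$$\frac1d\sum_i\mathbb E_iN_i\le\frac Td+\frac{T\delta}{2\sigma}\sqrt{\frac Td}\le\frac T2.$$
Each group thus contributes at least $\delta T/2$ to the expected regret. Summing over the groups proves the claim. $\square$

We can now prove Theorem 1. Lemma 2 handles the first three summands of $\Psi(D)$, capped at $T$, within a factor $C\sqrt{\log T}$. Since we may choose whichever game gives the largest bound, it remains to force $c\min\{T,\Phi(D)\}/\sqrt{\log T}$.

If $\bar n<1$, then $D<C_0\log T$. Hence $D^3\le CT$ and $\Phi(D)\le\sigma D^{5/4}T^{1/4}\le C\sigma\sqrt{TD}$. Part 3 of Lemma 2 covers this case.

Suppose $\bar n\ge1$. For real $x\in[1,\bar n]$, let
$$X(x)=\sqrt{TDx},\qquad Y(x)=\sigma D^{5/4}(T/x)^{1/4}.$$
The function $X$ increases, $Y$ decreases, and $XY^2=\sigma^2D^3T$. If $X(1)\ge Y(1)$, take $x=1$. Otherwise, if $X(\bar n)\le Y(\bar n)$, take $x=\bar n$. In the remaining case take the crossing point, where both functions equal $D(\sigma^2T)^{1/3}$. In all cases,
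$$\min\{X(x),Y(x)\}\ge\min\{X(\bar n),\ D(\sigma^2T)^{1/3},\ Y(1)\}.$$
Moreover,
$$X(\bar n)\ge\frac c{\sqrt{\log T}}\min\Big\{\sqrt{TD\min\{L,B^2\}},\ T,\ D\sqrt T\Big\},\qquad D\sqrt T\ge D(\sigma^2T)^{1/3}.$$
Rounding $x$ down loses at most a factor $\sqrt2$. Lemma 1 with $n=\lfloor x\rfloor$ therefore forces $c\min\{T,\Phi(D)\}/\sqrt{\log T}-1$. If the leading term is at least $2$, the subtraction costs at most a factor of two. Otherwise part 1 of Lemma 2 gives the required bound. $\blacksquare$

## B Proof of Theorem 2

If $\gamma>T/2$ or $L>T$, then $\Psi(\gamma)\ge T/2$ and the theorem is trivial. We assume from now on that $\gamma\le T/2$ and $L\le T$.

We use the following confidence bound, which holds for adaptively chosen inputs. It is [14, Theorem 3.11 and Remark 3.13], restated as the Confidence Lemma in [1], with failure probability $1/T$.

**Lemma 3.** *With probability at least $1-1/T$, we have $|\mu_t(a)-r(a,b_t)|\le\beta\sigma\sqrt{q_t(a)}$ for all $t\le T$ and $a\in[K]$.*

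Write $q_t=q_t(a_t)$. The matrix determinant lemma gives the usual bounds
$$\sum_t\log(1+q_t)\le2\gamma,\qquad\sum_t\min\{1,q_t\}\le4\gamma.\tag{4}$$

**Lemma 4.** *In every round, $\sum_{a\in C_t}w_t(a)\ell_t(a)\le6\gamma$.*

*Proof.* Work in the span of the vectors $\phi_{t,a}$. Starting from $V=\sigma^2I$, repeat the following $T$ times: choose $a$ maximizing $\|\phi_{t,a}\|_{V^{-1}}^2$, and add $\phi_{t,a}\phi_{t,a}^\top$ to $V$. The successive maxima do not increase, and (4) applies to this sequence too. At the end, therefore,
$$\max_a\|\phi_{t,a}\|^2_{V^{-1}}\le e^{2\gamma/T}-1\le4\gamma/T.$$
Let $\Sigma=M_t-(\sigma^2/T)I$, $A=I+T\Sigma/\sigma^2$ and $H=V/\sigma^2\succeq I$. The sum in the lemma is $\operatorname{tr}(\Sigma M_t^{-1})$. By $x/(1+x)\le\log(1+x)$ and concavity of $\log\det$,
$$\operatorname{tr}(\Sigma M_t^{-1})\le\log\det A\le\log\det H+\operatorname{tr}\big(H^{-1}(A-H)\big)\le2\gamma+T\operatorname{tr}(V^{-1}\Sigma)\le6\gamma.\qquad\square$$

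Let $\mathbb E_t$ denote expectation given all earlier rounds and $b_t$. Under it, $a_t\sim w_t$, while $C_t$ and $\theta_t$ are fixed.

**Lemma 5.** *Suppose that $\mathbb E_t[\xi_t^2\mid a_t]\le v$ for all $t$, and that $\mathbb E\sum_ts_t^2\le S$. Set*
$$\eta=\sqrt{\frac L{T(1+v\gamma)}},\qquad\alpha=\sqrt{\frac{\sigma^2+S}{T\gamma}},\qquad\kappa=\alpha+2\eta v.$$
*Then*
$$\mathbb ER(T)\le C\sqrt{TL(1+v\gamma)}+C\sqrt{T\gamma(\sigma^2+S)}+U,$$
*where $U=\mathbb E\sum_t\mathbf 1\{a_t\notin C_t\}\min\{1,2\beta\sigma\sqrt{q_t}\}$.*

*Proof.* Write $r_t(a)=r(a,b_t)$ and $\lambda=\sigma^2/T$. Let $F_t$ be the indicator that the inequality of Lemma 3 fails for some action in round $t$. Define
$$\omega_t=\frac{4\lambda+\mathbb E_ts_t^2}{2\alpha}+F_t.$$
This quantity is fixed under $\mathbb E_t$, and $\mathbb E\sum_t\omega_t\le(4\sigma^2+S)/(2\alpha)+1$.

**Bias and variance.** Fix $t$ and $a\in C_t$. Put
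$$\ell=\ell_t(a),\qquad e=\langle\theta-\theta_t,\phi_{t,a}\rangle,\qquad Z=Q_t(a,a_t)\xi_t,\qquad \bar Z=\mathrm{clip}_{1/\eta}(Z).$$
Since $M_t-\lambda I\preceq M_t$, we have $\sum_{a'\in C_t}w_t(a')Q_t(a,a')^2\le\ell$. Both $\xi_t$ and $s_t$ vanish when $a_t\notin C_t$. Hence
$$\mathbb E_tZ^2\le v\ell,\qquad\big|\mathbb E_t[Q_t(a,a_t)s_t]\big|\le\sqrt{\ell\,\mathbb E_ts_t^2}.$$
The noise has mean zero, so
$$\mathbb E_t[Q_t(a,a_t)(\xi_t+s_t)]=e-\lambda\langle\phi_{t,a},M_t^{-1}(\theta-\theta_t)\rangle.$$
The last term has absolute value at most $2\sqrt{\lambda\ell}$, because $\|\theta-\theta_t\|\le2$. Also $|Z-\bar Z|\le\eta Z^2$. By the arithmetic-geometric mean inequality,
$$|\mathbb E_t\bar Z-e|\le\Big(2\sqrt\lambda+\sqrt{\mathbb E_ts_t^2}\Big)\sqrt\ell+\eta v\ell\le(\alpha+\eta v)\ell+\omega_t.\tag{5}$$

**Underestimation.** We claim that, for every action $a$,
$$\mathbb E_t\exp\big(\eta(r_t(a)-\hat r_t(a)-\omega_t)\big)\le1.$$
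In the first two cases of the definition of $\hat r_t$, this holds because $r_t(a)-\hat r_t(a)\le F_t$. In the third case, $r_t(a)-\hat r_t(a)=e-\bar Z-\kappa\ell$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E_t\exp(-\eta\bar Z)\le\exp(-\eta\,\mathbb E_t\bar Z+\eta^2v\ell),$$
and the claim follows from (5) and the choice of $\kappa$.

Iterating over $t$, summing over $a$ and applying Jensen's inequality, we get
$$\mathbb E\max_a\sum_t\big(r_t(a)-\hat r_t(a)\big)\le\frac L\eta+\mathbb E\sum_t\omega_t.\tag{6}$$

**Multiplicative weights.** Since $\eta\le1$, we have $\eta\hat r_t(a)\le2\eta+1\le3$. For $x\le3$ we have $\exp(x)\le1+x+2x^2$. Telescoping the logarithm of the total weight gives
$$\max_a\sum_t\hat r_t(a)-\sum_t\langle w_t,\hat r_t\rangle\le\frac L\eta+2\eta\sum_t\langle w_t,\hat r_t^2\rangle.\tag{7}$$
For $a\in C_t$ we have $\mathbb E_t\hat r_t(a)^2\le8+2v\ell_t(a)$, and otherwise $\hat r_t(a)^2\le1$. By Lemma 4, $\mathbb E_t\langle w_t,\hat r_t^2\rangle\le8+12v\gamma$.

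**Overestimation.** For $a\in C_t$,
$$\mathbb E_t\hat r_t(a)-r_t(a)\le2\kappa\ell_t(a)+\omega_t.$$
This is immediate if $\kappa\ell_t(a)>1$, and follows from (5) otherwise. For $a\notin C_t$,
$$\hat r_t(a)-r_t(a)\le\min\{1,2\beta\sigma\sqrt{q_t(a)}\}+F_t.$$
Averaging over $w_t$ and using Lemma 4,
$$\mathbb E\sum_t\langle w_t,\hat r_t-r_t\rangle\le12\kappa\gamma T+\mathbb E\sum_t\omega_t+U.\tag{8}$$

Since $\mathbb E_tr_t(a_t)=\langle w_t,r_t\rangle$, adding (6), the expectation of (7), and (8) yields
$$\mathbb ER(T)\le\frac{2L}\eta+\eta T(16+48v\gamma)+12\alpha\gamma T+\frac{4\sigma^2+S}\alpha+2+U.$$
Substituting $\eta$ and $\alpha$ completes the proof. $\square$

The next lemma holds however the actions are chosen. It can therefore be used to set the parameters in Lemma 5.

**Lemma 6.** *In configuration (III), $\mathbb E\sum_ts_t^2\le3B^2$. In configuration (IV), $\mathbb E\sum_ts_t^2\le76\rho\sigma^2\gamma$.*

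*Proof.* Let $\chi_t=(|\epsilon_t|-3\tau/4)_+$. The sub-Gaussian tail bound gives
$$\mathbb E\chi_t^2\le\int_0^\infty4x\exp\Big(-\frac{(x+3\tau/4)^2}{2\sigma^2}\Big)dx\le4\sigma^2\exp\Big(-\frac{9\tau^2}{32\sigma^2}\Big)\le\frac{4\sigma^2}{T^2}.$$
Let $e_t=\langle\theta-\theta_t,\phi_t\rangle$, so that $\zeta_t=e_t+\epsilon_t$. The definition of the overflow gives
$$s_t\zeta_t=s_t^2+\tau|s_t|.\tag{9}$$
The set $\Theta_t$ is closed and convex and contains $\theta$. Projecting onto it therefore does not increase the distance to $\theta$ in the norm used for the projection.

*Configuration (III).* Let $P_t=\|\tilde\theta_t-\theta\|^2$, so that $P_1\le1$. Using $\|\phi_t\|\le B$ and (9),
$$B^2(P_{t+1}-P_t)\le-2s_te_t+s_t^2\le-s_t^2+2|s_t|\chi_t\le-\tfrac12s_t^2+2\chi_t^2.$$
Summing gives $\mathbb E\sum_ts_t^2\le2B^2+16\sigma^2/T\le3B^2$.

*Configuration (IV).* Let $P_t=\|\tilde\theta_t-\theta\|^2_{V_{t-1}}$, so that $P_1\le\sigma^2$. Put
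$$\bar q_t=\|\phi_t\|^2_{V_t^{-1}}=\frac{q_t}{1+q_t},\qquad u_t=\zeta_t+\frac{s_t}\rho.$$
Expanding the square,
$$\begin{aligned}P_{t+1}-P_t&\le e_t^2-2u_te_t+\bar q_tu_t^2\\&=\Big[\bar q_t\epsilon_t^2-(1-\bar q_t)(e_t^2+2e_t\epsilon_t)\Big]+\frac1\rho\Big[-2(1-\bar q_t)s_t\zeta_t+2s_t\epsilon_t+\frac{\bar q_t}\rho s_t^2\Big].\end{aligned}$$
Given the past and $(a_t,b_t)$, the first bracket has expectation at most $\sigma^2\bar q_t$. By (4), $\sum_t\bar q_t\le2\gamma$.

The second bracket vanishes unless $a_t\in C_t$, and in that case $\bar q_t\le\rho\le1/4$. By (9), it is therefore at most
$$-\tfrac32\big(s_t^2+\tau|s_t|\big)+2|s_t||\epsilon_t|+s_t^2\le-\tfrac12s_t^2+2|s_t|\chi_t\le-\tfrac14s_t^2+4\chi_t^2.$$
Summing, and using $P_{T+1}\ge0$, $\rho\ge1/T$ and $\gamma\ge1$,
$$\mathbb E\sum_ts_t^2\le4\rho\sigma^2(1+2\gamma)+\frac{64\sigma^2}T\le76\rho\sigma^2\gamma.\qquad\square$$

We can now prove Theorem 2. Note that $\beta\le C\sqrt{\gamma\log T}$.

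**Case $L\ge\gamma$.** Use configuration (I), with $v=S=0$. By (4), at most $4\gamma$ rounds have $q_t>1$. The Cauchy–Schwarz inequality on the other rounds gives $U\le4\gamma+4\beta\sigma\sqrt{T\gamma}$. Lemma 5 yields
$$\mathbb ER(T)\le C\big(\sqrt{TL}+\gamma+\sigma\gamma\sqrt{T\log T}\big),$$
as required. This calculation holds for every $L\le T$ and gives the first row of Table 1.

**Case $L<\gamma$.** Let $R_0=\sqrt{TL}+\gamma+\sigma\sqrt{T\gamma L}$. For each of the four quantities whose minimum is $\Phi(\gamma)$, we give a configuration with regret at most $C\sqrt{\log T}$ times the sum of $R_0$ and that quantity.

In configuration (II) we may take $v=2$, and $S=U=0$. Lemma 5 gives $\mathbb ER(T)\le C\sqrt{T\gamma L}$.

In configuration (III) we may take $v=\tau^2$ and $S=3B^2$, and $U=0$. Lemma 5 gives
$$\mathbb ER(T)\le CR_0\sqrt{\log T}+CB\sqrt{T\gamma}.$$

In configuration (IV) we may take $v=\tau^2$ and $S=76\rho\sigma^2\gamma$. By (4), at most $4\gamma/\rho$ rounds have $q_t>\rho$, and in those rounds $\sqrt{q_t}\le q_t/\sqrt\rho$. Treating the rounds with $q_t>1$ separately, we get
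$$U\le\min\Big\{\frac{4\gamma}\rho,\ \ 4\gamma+\frac{8\beta\sigma\gamma}{\sqrt\rho}\Big\}.$$
Lemma 5 then gives
$$\mathbb ER(T)\le C\sqrt{\log T}\,\Big(R_0+\sigma\gamma\sqrt{\rho T}+\min\Big\{\frac\gamma\rho,\ \frac{\sigma\gamma^{3/2}}{\sqrt\rho}\Big\}\Big).$$
We use two values of $\rho$, both of which lie in $[1/T,1/4]$.

- With $\rho=\frac14\min\{1,(\sigma^2T)^{-1/3}\}$, the last two terms sum to at most $C\gamma+C\gamma(\sigma^2T)^{1/3}$.
- With $\rho=\frac14\sqrt{\gamma/T}$, they sum to at most $C\sigma\gamma^{5/4}T^{1/4}$.

Choosing the configuration with the smallest bound, and using $R(T)\le T$, proves the theorem. $\blacksquare$

## C Proof of Corollary 1

In a linear game of dimension $D$, every kernel matrix on $T$ points has rank at most $D+1$ and trace at most $T$. Hence
$$\gamma_T\le\tfrac{D+1}2\log(1+TB^2/\sigma^2)\le CD\log(TB/\sigma).$$
The function $\Psi$ is nondecreasing and satisfies $\Psi(xD)\le x^{5/4}\Psi(D)$ for $x\ge1$. Theorem 2 therefore gives regret at most $C\,\Psi(D)\log^{7/4}(TB/\sigma)$ in every such game. Theorem 1 gives one such game in which every algorithm has worst-case regret at least $c\,\Psi(D)/\sqrt{\log T}$. $\blacksquare$
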